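\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\diff}{\,\mathrm{d}}

\title{How Many Examples Must a Loss Compare to Learn the Metric?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
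The gradient outer product matrix $G$ of a regression function is a natural Mahalanobis metric for nonparametric prediction. Metrics are commonly learned by minimizing a convex loss that compares $m$ examples at a time. We determine exactly how close to $G$ such a loss can get when the design density is unknown and varies by a factor of at most $\kappa$. The optimal worst-case distortion is infinite for pairs and triplets, and equals $\kappa^3$ for quadruplets. For larger $m$ it is the value of a univariate polynomial approximation problem, and it tends to one geometrically without reaching it. An explicit quadratic loss attains the optimum. The lower bound allows any fixed number of auxiliary parameters and any post-processing of the minimizer.
\end{abstract}

\section{Introduction}
A metric learner receives examples $Z=(X,Y)\in\R^d\times[0,1]$ drawn from an unknown distribution $P$. It returns a positive semidefinite matrix $M$, which defines the distance $\sqrt{(x-x')\tp M(x-x')}$. A standard way of choosing $M$ is to fix a loss $\ell$ that compares a few independent examples, typically two or three, and to minimize the risk
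\begin{equation}
\label{eq:risk}
\sR_P(M)=\E\,\ell(M;Z_1,\dots,Z_m)~.
\end{equation}
We call $m$ the \emph{arity} of the loss. When $\ell$ is convex in $M$, the risk can be minimized online, with no need to store the data.

In nonparametric regression there is a specific metric one would like to learn. It is the gradient outer product
\[
G=G(P)=\E\big[\nabla f(X)\nabla f(X)\tp\big] \qquad\text{where}\qquad f(x)=\E[Y\mid X=x]~.
\]
Kuzborskij and Cesa-Bianchi~\cite{kcb} run an ellipsoid packing version of the algorithm of~\cite{hm} with an estimate of $G$, and bound its regret through the spectrum of $G$. Their estimate, taken from~\cite{trivedi}, differentiates a kernel regressor fitted to all past data. They explain this choice by noting that they do not know whether a pairwise loss can recover $G$.

In this paper we ask a quantitative question: how close to $G$ can a loss of arity $m$ get? The scale of a metric is immaterial, so we measure closeness by the \emph{distortion}, the least $D$ such that $tG\preceq M\preceq tDG$ for some $t>0$. After rescaling, all distances, and hence all Lipschitz constants and packing radii, are then correct within a factor of $\sqrt D$. Suppose the density of $X$ is unknown and takes values in $[a,b]$, and let $\kappa=b/a$. We prove that the optimal worst-case distortion of convex losses of arity $m$ is exactly
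\begin{equation}
\label{eq:Delta}
\Delta_m=\min\Big\{D\,:\,\text{some polynomial $r$ of degree at most $m-4$ has } 1\le s^3r(s)\le D \text{ on } [a,b]\Big\}
\end{equation}
with $\Delta_m=\infty$ for $m\le3$. In particular,
\begin{equation}
\label{eq:values}
\Delta_2=\Delta_3=\infty~,\qquad \Delta_4=\kappa^3~,\qquad
\Delta_m=1+\Theta\left(m^2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m\right)\quad\text{for } m\ge4
\end{equation}
where the hidden constants depend only on $\kappa$. Thus pairs and triplets guarantee nothing, however close to uniform the design is. Quadruplets recover the range of $G$ and, up to a constant factor, every eigenvalue. No finite arity recovers $G$ itself. This last statement holds without convexity, and its case $m=2$ settles the issue left open in~\cite{kcb}.

The number four has a simple explanation. Let $p$ be the design density and let $q=pf$. For binary labels, the risk~\eqref{eq:risk} is a polynomial of degree $m$ in $(p,q)$, whereas
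\[
p\,\nabla f\nabla f\tp=\frac{(p\nabla q-q\nabla p)(p\nabla q-q\nabla p)\tp}{p^3}~.
\]
A polynomial that stays within a constant factor of this expression must vanish to second order where the numerator does. This uses up four degrees, and the remaining $m-4$ are available for approximating $p^{-3}$. Our upper bound implements this recipe directly.

The lower bound is harder, because the minimizer of a polynomial risk is not a polynomial. An ill-conditioned loss could also store information in its minimizer, to be decoded afterwards. We rule this out by finding two distributions that have \emph{exactly} the same minimizer and different gradient outer products. First, linear programming duality gives two lists of local patterns with equal moments and different gradient energies. Next, we arrange the patterns so that the moments still agree when the arrangements are shuffled only by a group whose order is a power of two. Finally, a Borsuk--Ulam theorem for such groups turns equality of the average risks into a common minimizer.

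\section{Related works}
Metric learning with losses on pairs and triplets is surveyed in~\cite{bellet}. See~\cite{jin} for an online convex method and~\cite{law} for losses on quadruplets. The population minimizers of such losses have been identified in specific models, such as the multi-view model of~\cite{wang}. Estimators of $G$ and of its range go back to~\cite{samarov,xia}, and more recent analyses include~\cite{trivedi,yuan,kokot,zhu}. Estimators that fit a regressor to the whole sample have no fixed arity, and neither do losses that select neighbors from the whole sample. Our lower bounds do not apply to them.

Pairs do carry some information about $G$. Powell, Stock and Stoker~\cite{pss} use them to estimate the density-weighted average derivative, a vector that lies in the range of $G$ but may vanish. Contour regression~\cite{lzc} recovers the relevant subspace from pairs under assumptions that include an elliptical design. Removing random denominators by density weighting is the idea of~\cite{pss}, and products of two label differences over quadruplets appear in the significance test of Lavergne and Vuong~\cite{lv}. Our loss builds on both. Correcting for an unknown density with U-statistics of higher order is the theme of~\cite{robins}.

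The closest work on the negative side is that of Casalaina-Martin, Frongillo, Morgan and Waggoner~\cite{cfmw}, who study which statistics minimize a loss of several observations. They observe that equal mixtures of $m$-fold products are an obstruction, a criterion we also use. They also construct a statistic that no arity elicits smoothly with a one-dimensional report. Dimension lower bounds for convex losses of one observation are given in~\cite{ffw}. These results concern exact recovery. We obtain the optimal approximation factor for every arity and any fixed number of parameters, and we know of no earlier lower bound of this kind for $G$. The duality between moment matching and polynomial approximation is standard in functional estimation~\cite{lns,wy}. Combining a Borsuk--Ulam theorem for $2$-groups with level-by-level averaging is an idea of Dol'nikov and Karasev~\cite{dk}, who used it to prove a Dvoretzky theorem for polynomials.

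\paragraph{Preliminaries and notation.}
Let $\sX$ be the unit ball of $\R^d$ with $d\ge2$, and let $\nu$ be the uniform distribution on $\sX$. Fix $0<a<1<b$. A \emph{model} is a distribution $P$ on $\sX\times[0,1]$ such that $X$ has a density $p$ with respect to $\nu$, $a\le p\le b$, $\|\nabla f\|\le1$, and both $p$ and $\nabla f$ are Lipschitz. We write $\sP_L$ for the models whose two Lipschitz constants are at most $L$. The models in our lower bounds are infinitely differentiable and have labels in $\{0,1\}$, so they also satisfy the assumptions of~\cite{kcb}.

For positive semidefinite $M$ and $G$ let
\[
\dist(M,G)=\inf\{D\ge1\,:\,tG\preceq M\preceq tDG\text{ for some }t>0\}~.
\]
This quantity is symmetric and satisfies $\dist(G_0,G_1)\le\dist(M,G_0)\,\dist(M,G_1)$.

\begin{definition}[Losses]
A loss of arity $m$ consists of a parameter set $\sW$, a function $\ell(w;z_1,\dots,z_m)$ whose risk $\sR_P(w)$ is finite for all models $P$ and all $w\in\sW$, and an arbitrary map $\psi$ from $\sW$ to positive semidefinite matrices. The loss is \emph{convex with $N$ parameters} if $\sW\subset\R^N$ is compact and convex, and every $\sR_P$ is convex and continuous.
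\end{definition}
The parameter $w$ may be the metric itself, or it may include thresholds, offsets and other auxiliary variables.

\begin{definition}[Optimal distortion]
With $\ell$ ranging over convex losses of arity $m$ with $N$ parameters,
\[
D_m(N)=\sup_{L,\mu>0}\ \inf_{\ell}\ \sup\Big\{\dist\big(\psi(w),G(P)\big)\,:\,P\in\sP_L,\ G(P)\succeq\mu I,\ w\text{ minimizes }\sR_P\Big\}~.
\]
\end{definition}
The loss may therefore be tuned to $L$ and $\mu$, for instance through a bandwidth. Only $m$ and $N$ are held fixed. If $N$ could grow with $L$ and $1/\mu$, one could simply fit $p$ and $f$ by series expansions.

\section{Learning the metric from quadruplets}
\label{sec:upper}
In this section we construct a loss attaining $\Delta_m$ for $m\ge4$. Let $r(s)=\sum_jr_js^j$ be optimal in~\eqref{eq:Delta}. Partition $\R^d$ into a grid of cubes of side $h\le1$, and keep the cubes contained in $\sX$. Each has $\nu$-measure $\nu_h=h^d/\vol(\sX)$. Let $\mathbb I_k$ be the indicator that $x_1,\dots,x_k$ all lie in one of these cubes. Define
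\begin{equation}
\label{eq:kernel}
g_{ij}=\frac6{h^2}(y_i-y_j)(x_i-x_j)~,\qquad
A(z_1,\dots,z_m)=\frac{g_{12}g_{34}\tp+g_{34}g_{12}\tp}2\ \sum_{k=4}^m r_{k-4}\,\nu_h^{1-k}\,\mathbb I_k~.
\end{equation}
Our loss is $\ell_h(M;z_1,\dots,z_m)=\|M-A(z_1,\dots,z_m)\|_F^2$ on $\sW=\{M:0\preceq M\preceq\Delta_mI\}$, with $\psi$ the identity. For $m=4$, up to a term not involving $M$, it reads
\[
\|M\|_F^2-c_h\,\mathbb I_4\,(y_1-y_2)(y_3-y_4)\,(x_1-x_2)\tp M(x_3-x_4)
\]
for a constant $c_h>0$. The two pairs estimate the same local gradient with independent errors, so the noise variance does not enter the mean of their product. Each further example in the cube contributes one power of the density. Algorithm~\ref{alg} minimizes the empirical version of the risk.

\begin{algorithm}[t]
\caption{Metric learning from $m$-tuples}
\label{alg}
\begin{algorithmic}[1]
\Require Arity $m\ge4$, side $h$, examples $z_1,\dots,z_n$.
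\State $\bar A\gets$ average of $A(z_{i_1},\dots,z_{i_m})$ over ordered tuples of distinct indices
\State $\widehat M\gets\bar A$ with its eigenvalues clipped to $[0,\Delta_m]$ \Comment{Project onto $\sW$}
\State \Return $\widehat M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Distortion of the Quadratic Loss]
\label{thm:upper}
Let $m\ge4$ and $P\in\sP_L$. The matrix
\[
H=\E\big[p(X)^3\,r(p(X))\,\nabla f(X)\nabla f(X)\tp\big]
\]
satisfies $G\preceq H\preceq\Delta_mG$. The risk of $\ell_h$ has a unique minimizer $M_h$, and $\|M_h-H\|_F\le Ch$. If Algorithm~\ref{alg} is run on $n\ge m$ independent examples with $h=n^{-1/\max\{d,6\}}$, then
\[
\E\big\|\widehat M-H\big\|_F^2\le C\,n^{-2/\max\{d,6\}}~.
\]
Here $C$ depends only on $d,m,a,b,L$.
\end{theorem}
The theorem needs no eigenvalue gaps, and $G$ may be singular. The next lemma gives the values in~\eqref{eq:values}. Both proofs are in Appendix~\ref{app:upper}.

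\begin{lemma}[Size of $\Delta_m$]
\label{lem:size}
Let $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\Delta_4=\kappa^3$, and there are $c_\kappa,C_\kappa>0$ such that $c_\kappa m^2\beta^m\le\Delta_m-1\le C_\kappa m^2\beta^m$ for all $m\ge4$.
\end{lemma}

\section{Metrics that tuples cannot tell apart}
\label{sec:lower}
Call two finite lists of models \emph{$m$-equivalent} if the average of $P^{\otimes m}$ is the same over both lists. Every loss of arity $m$ then has the same average risk over both lists. We start with an explicit example, in which triplets cannot tell which coordinate is the relevant one.

\begin{theorem}[Failure of Triplets]
\label{thm:triplets}
There are two $3$-equivalent lists of sixteen models each, such that $f$ is a strictly monotone function of $x_1$ alone throughout the first list, and of $x_2$ alone throughout the second.
\end{theorem}
Hence, for every loss on metrics of arity at most three, there is one of these $32$ models on which the rank-one metric along the irrelevant coordinate has no larger risk than the one along the relevant coordinate. Here both metrics are normalized to unit spectral radius.

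\begin{proof}
For signs $\sigma_1,\sigma_2,\sigma_3$ and $t\in\{0,1,\sqrt2\}$, take binary labels and
\[
p(x)=(1+\ve t\sigma_1x_1)(1+\ve\sigma_2x_2)~,\qquad
f(x)=\frac12+\ve\sigma_3\,\frac{t+\ve\sigma_1x_1}{1+\ve t\sigma_1x_1}~.
\]
For small $\ve>0$ these are models, and $\partial_1f=\ve^2\sigma_1\sigma_3(1-t^2)/(1+\ve t\sigma_1x_1)^2$. The first list consists of the models with $t^2\in\{0,2\}$. The second is its image under the exchange of $x_1$ and $x_2$. The joint density of $(x,y)$ is
\[
(1+\ve\sigma_2x_2)\Big(\frac12+\frac{\ve x_1}2\,t\sigma_1+(2y-1)\,\ve\,\big(t\sigma_3+\ve x_1\sigma_1\sigma_3\big)\Big)~.
\]
For fixed $\sigma_2$ it is affine in the three variables $t\sigma_1$, $t\sigma_3$ and $\sigma_1\sigma_3$. Average a monomial of degree at most three in these variables over $\sigma_1,\sigma_3$. The result is zero, except for the constant, the three squares and the product of all three variables, which give $1$ or $t^2$. So the average of $P^{\otimes3}$ over the signs is affine in $t^2$, and the average over the first list equals its value at $t=1$. At $t=1$ we have $f\equiv\frac12+\ve\sigma_3$ and $p=(1+\ve\sigma_1x_1)(1+\ve\sigma_2x_2)$. This mixture is unchanged when $x_1$ and $x_2$ are exchanged.
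\end{proof}

For general $m$ we assemble models from local pieces. A \emph{pattern} is a point $\theta=(s,u,c,v)$ of the convex body
\[
\Omega=\big\{(s,u,c,v)\,:\,a\le s-|u|,\ s+|u|\le b,\ |c|\le1,\ |v|\le1\big\}~.
\]
It describes a region in which $p=s+u\varphi$ and $p\,(f-\frac12)$ is proportional to $c+v\varphi$, for a rapidly oscillating $\varphi$. Its \emph{energy} is
\[
\sE(\theta)=(sv-uc)^2\ \frac1\pi\int_0^{2\pi}\frac{\cos^2t}{(s+u\sin t)^3}\diff t~.
\]
An \emph{arrangement} is a family $\alpha\in\Omega^J$ of patterns indexed by a finite set $J$, and $\sE(\alpha)=\sum_{j\in J}\sE(\alpha(j))$. We need three lemmas, which are proved in Appendix~\ref{app:lower}. The first shows that the energy measures the contribution of a pattern to $G$.

\begin{lemma}[Gradient outer product of a pattern]
\label{lem:local}
Let $\chi\not\equiv0$ be a smooth radial function supported in the open unit ball. Let $\varphi(\xi)=\sin(\omega\|\xi\|^2)$ and $f_\theta=\chi\,(c+v\varphi)/(s+u\varphi)$. Then for every $\theta\in\Omega$
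\[
\int(s+u\varphi)\,\nabla f_\theta\nabla f_\theta\tp\diff\xi=\sE_\omega(\theta)\,I
\qquad\text{with}\qquad
\lim_{\omega\to\infty}\omega^{-2}\sE_\omega(\theta)=c_\chi\,\sE(\theta)
\]
where $c_\chi>0$ does not depend on $\theta$.
\end{lemma}

\begin{lemma}[Polynomial approximation of the energy]
\label{lem:sandwich}
If $1\le\rho<\Delta_m$, then no polynomial $\Phi$ of degree at most $m$ satisfies $\sE\le\Phi\le\rho\,\sE$ on $\Omega$.
\end{lemma}

A $2$-group is a finite group whose order is a power of two. The next lemma is derived from the dual form of Lemma~\ref{lem:sandwich}.

\begin{lemma}[Moment matching under a $2$-group]
\label{lem:group}
Let $m\ge1$ and $1\le\rho<\Delta_m$. There are a finite set $J_0$, a $2$-group $\Gamma_0$ of permutations of $J_0$, and arrangements $\alpha,\alpha'\in\Omega^{J_0}$ with $\sE(\alpha')>\rho\,\sE(\alpha)$, such that every $\Gamma_0$-invariant polynomial of degree at most $m$ on $(\R^4)^{J_0}$ has the same value at $\alpha$ and $\alpha'$.
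\end{lemma}

We require a $2$-group because of the following known result. It is a special case of~\cite[Lemma~1]{dk}, where the original references can be found.

\begin{lemma}[Borsuk--Ulam theorem for $2$-groups]
\label{lem:bu}
Let $\Gamma$ be a $2$-group and let $V$ be a finite-dimensional real representation of $\Gamma$ with no nonzero fixed vector. There is an integer $n_0$ such that, if $\Gamma$ acts freely on an $(n_0-1)$-connected space $\sS$, then every continuous equivariant map $\sS\to V$ has a zero.
\end{lemma}

\begin{theorem}[Indistinguishable Metrics]
\label{thm:lower}
Let $m,N\ge1$ and $1\le\rho<\Delta_m$. Let $G_0,G_1$ be positive definite with $\rho^{-1}G_0\preceq G_1\preceq\rho\,G_0$. Then there are $\tau,L>0$ and families $\sF_0,\sF_1\subset\sP_L$, with $G(P)=\tau G_i$ for all $P\in\sF_i$, such that:
\begin{enumerate}
\item[(i)] some finite list from $\sF_0$ is $m$-equivalent to a finite list from $\sF_1$;
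\item[(ii)] for every convex loss of arity $m$ with $N$ parameters, there are $P_0\in\sF_0$ and $P_1\in\sF_1$ whose risks have a common minimizer.
\end{enumerate}
\end{theorem}
The range of $\rho$ cannot be extended beyond $\Delta_m$. Indeed, for $m\ge4$ the proof of Theorem~\ref{thm:upper} shows that $H=\lim_{h\to0}\E A$. So $H$ has the same average over $m$-equivalent lists, which forces $G_1\preceq\Delta_mG_0$ and $G_0\preceq\Delta_mG_1$.

\begin{proof}
\emph{Two arrangements.}
Take $J_0,\Gamma_0,\alpha,\alpha'$ from Lemma~\ref{lem:group}. Fix smooth radial functions $\chi,\bar\chi$ with values in $[0,1]$, supported in the open unit ball, such that $\chi\not\equiv0$ and $\bar\chi=1$ on the support of $\chi$. By Lemma~\ref{lem:local} we can fix $\omega$ so large that $e_0=\sum_j\sE_\omega(\alpha(j))$ and $e_1=\sum_j\sE_\omega(\alpha'(j))$ satisfy $e_1>\rho e_0\ge0$. The matrices
\[
B_0=\frac{e_1G_1-e_0G_0}{e_1^2-e_0^2}~,\qquad B_1=\frac{e_1G_0-e_0G_1}{e_1^2-e_0^2}
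\]
are then positive definite, and
\begin{equation}
\label{eq:split}
e_0B_0+e_1B_1=G_0~,\qquad e_1B_0+e_0B_1=G_1~.
\end{equation}
Let $J=J_0\times\{0,1\}$, and put $B(j)=B_i$ for $j\in J_0\times\{i\}$. The $2$-group $\Gamma=\Gamma_0\times\Gamma_0$ acts on $J$ and preserves each half. Consider the arrangements $\vartheta_0=(\alpha,\alpha')$ and $\vartheta_1=(\alpha',\alpha)$ in $\Omega^J$. A $\Gamma$-invariant polynomial of degree at most $m$ is a linear combination of products of two $\Gamma_0$-invariant polynomials of degree at most $m$, one for each half. It therefore has the same value at $\vartheta_0$ and $\vartheta_1$.

\emph{The index space.}
Let $V$ be the space of arrays $(v_{g,i})_{g\in\Gamma,\,i\in\{0,1\}}$ of vectors in $\R^N$ with $\sum_gv_{g,i}=0$ for both $i$. The group acts by $(g'v)_{g,i}=v_{gg',i}$, and only $0$ is fixed. Let $n=n_0+1$ with $n_0$ from Lemma~\ref{lem:bu}, and let $\sS$ be the $n$-fold join of $\Gamma$. Its points are $\sigma=(t_1g_1,\dots,t_ng_n)$, where $t$ is a probability vector, $g_k\in\Gamma$, and $g_k$ is disregarded when $t_k=0$. The space $\sS$ is compact and $(n-2)$-connected, and $\Gamma$ acts freely on it by left multiplication. Define continuous weights
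\[
\lambda_k=\min\{1,2nt_k\}~,\qquad
\eta_k=\frac{(2nt_k-1)_+}{\sqrt{\sum_l(2nt_l-1)_+^2}}~.
\]
The denominator is at least one, because some $t_l\ge1/n$. We have $\sum_k\eta_k^2=1$, both weights vanish when $t_k=0$, and $\eta_k>0$ implies $\lambda_k=1$.

\emph{The models.}
Fix a smooth $\zeta\ge0$ supported in the ball of radius $1/2$, with $\int\zeta\diff\nu=1$. For $k\le n$ and $j\in J$ choose distinct points $x_{kj}$ of norm $3/4$, and set $\xi_{kj}(x)=B(j)^{1/2}(x-x_{kj})/\delta$. For small $\delta$, the ellipsoids $\{\|\xi_{kj}\|\le1\}$ are disjoint, lie in $\sX$, and avoid the support of $\zeta$. Given $\sigma\in\sS$ and $\vartheta\in\Omega^J$, assign to ellipsoid $(k,j)$ the pattern $(s_{kj},u_{kj},c_{kj},v_{kj})=\vartheta(g_k(j))$, and define
\begin{align*}
\widetilde p&=\sum_{k,j}\lambda_k\,\bar\chi(\xi_{kj})\big(s_{kj}+u_{kj}\varphi(\xi_{kj})-1\big)~,
& p&=1+\widetilde p-\zeta\int\widetilde p\diff\nu~,\\
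q&=\gamma\sum_{k,j}\eta_k\,\big(\det B(j)\big)^{1/4}\chi(\xi_{kj})\big(c_{kj}+v_{kj}\varphi(\xi_{kj})\big)~,
& f&=\frac12+\frac qp~.
\end{align*}
Clearly $\int p\diff\nu=1$. On the ellipsoids, $p$ is a convex combination of $1$ and a number in $[a,b]$. Elsewhere $p=1+O(\delta^d)$. So we can fix $\delta$ such that $a\le p\le b$ for all $\sigma,\vartheta$. We then fix $\gamma>0$ so small that $0\le f\le1$ and $\|\nabla f\|\le1$ for all $\sigma,\vartheta$. With binary labels this defines a model $P(\sigma,\vartheta)$, and all these models lie in a single class $\sP_L$. Let $P_i(\sigma)=P(\sigma,\vartheta_i)$ and $\sF_i=\{P_i(\sigma):\sigma\in\sS\}$.

The gradient of $f$ vanishes outside the supports of those $\chi(\xi_{kj})$ with $\eta_k>0$. On such a support, $p=s_{kj}+u_{kj}\varphi(\xi_{kj})$. By Lemma~\ref{lem:local} and a change of variables, ellipsoid $(k,j)$ contributes
\[
\tau\,\eta_k^2\,\sE_\omega\big(\vartheta(g_k(j))\big)\,B(j)
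\qquad\text{where}\qquad \tau=\gamma^2\delta^{d-2}/\vol(\sX)
\]
to the gradient outer product. Each $g_k$ permutes each half of $J$, and $\sum_k\eta_k^2=1$. Hence~\eqref{eq:split} gives $G(P_i(\sigma))=\tau G_i$ for every $\sigma$.

\emph{Proof of (i).}
The joint density $p/2+(2y-1)q$ is affine in $\vartheta$. So for fixed $\sigma$, the density of $P(\sigma,\vartheta)^{\otimes m}$ at any $m$ examples is a polynomial of degree at most $m$ in $\vartheta$. Moreover $P(g\sigma,\vartheta)=P(\sigma,\vartheta\circ g)$. Summing over $g$ gives a $\Gamma$-invariant polynomial, which has the same value at $\vartheta_0$ and $\vartheta_1$. Therefore
\begin{equation}
\label{eq:orbit}
\sum_{g\in\Gamma}P_0(g\sigma)^{\otimes m}=\sum_{g\in\Gamma}P_1(g\sigma)^{\otimes m}\qquad\text{for all }\sigma\in\sS~.
\end{equation}

\emph{Proof of (ii).}
Fix a convex loss, and write $\sR_{i,\sigma}$ for its risk under $P_i(\sigma)$. By working in the affine hull of $\sW$ we may assume that $\sW$ has nonempty interior; gradients are still vectors in $\R^N$. The measures $P_i(\sigma)^{\otimes m}$ depend continuously on $\sigma$ and span a finite-dimensional space. Choosing a basis among them, we see that $\sR_{i,\sigma}$ is a linear combination of finitely many fixed continuous functions on $\sW$, with coefficients continuous in $\sigma$.

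Let $U$ be a random vector whose density is smooth and compactly supported in the interior of $\sW$. For $0<\ve<1$ set
\[
\sR^\ve_{i,\sigma}(w)=\E\,\sR_{i,\sigma}\big((1-\ve)w+\ve U\big)+\ve\|w\|^2~.
\]
This function is smooth and strongly convex in a neighborhood of $\sW$, and its gradient is jointly continuous in $(w,\sigma)$. As $\ve\to0$ it converges to $\sR_{i,\sigma}(w)$ uniformly on $\sW\times\sS$. By~\eqref{eq:orbit}, the average
\[
\overline\sR^{\,\ve}_\sigma=\frac1{|\Gamma|}\sum_{g\in\Gamma}\sR^\ve_{i,g\sigma}
\]
does not depend on $i$. Let $w(\sigma)$ be its unique minimizer over $\sW$. Then $w(\sigma)$ is continuous in $\sigma$, and $w(g\sigma)=w(\sigma)$. Define
\[
F(\sigma)_{g,i}=\nabla\sR^\ve_{i,g\sigma}\big(w(\sigma)\big)-\nabla\overline\sR^{\,\ve}_\sigma\big(w(\sigma)\big)~.
\]
The map $F$ is continuous, takes values in $V$, and satisfies $F(g'\sigma)_{g,i}=F(\sigma)_{gg',i}$. By Lemma~\ref{lem:bu} it vanishes at some $\sigma_\ve$. At $w_\ve=w(\sigma_\ve)$, both $\sR^\ve_{0,\sigma_\ve}$ and $\sR^\ve_{1,\sigma_\ve}$ thus have the same gradient as $\overline\sR^{\,\ve}_{\sigma_\ve}$. The first-order optimality condition on $\sW$ involves only this gradient, so $w_\ve$ minimizes both functions. Finally, let $\ve\to0$ along a sequence on which $(\sigma_\ve,w_\ve)$ converges to some $(\sigma,w)$. By uniform convergence and continuity, $w$ minimizes both $\sR_{0,\sigma}$ and $\sR_{1,\sigma}$.
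\end{proof}

We can now prove the results announced in the introduction.

\begin{corollary}[Optimal Distortion]
For all $m\ge1$ and all $N\ge d(d+1)/2$ we have $D_m(N)=\Delta_m$.
\end{corollary}
\begin{proof}
Let $m\ge4$, $P\in\sP_L$ and $G\succeq\mu I$. Theorem~\ref{thm:upper} gives $(1-Ch/\mu)G\preceq M_h\preceq(\Delta_m+Ch/\mu)G$. Letting $h\to0$ shows that $D_m(N)\le\Delta_m$.

Conversely, for any $m$ and $1<\rho<\Delta_m$, apply Theorem~\ref{thm:lower} to $G_0=\diag(\rho,1,1,\dots,1)$ and $G_1=\diag(1,\rho,1,\dots,1)$. Take the resulting $L$ and $\mu=\tau$, which do not depend on the loss. A common minimizer $w$ satisfies
\[
\dist\big(\psi(w),\tau G_0\big)\,\dist\big(\psi(w),\tau G_1\big)\ge\dist(G_0,G_1)=\rho^2~.
\]
One of the two factors is at least $\rho$, and so $D_m(N)\ge\rho$.
\end{proof}

\begin{corollary}[No Arity Is Consistent]
No loss on metrics of finite arity, convex or not, has $G(P)$ as its unique risk minimizer for every model with $G(P)\succ0$. The same is true of $G(P)/\|G(P)\|_2$. Both statements extend to finite pointwise limits of risks of a fixed arity.
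\end{corollary}
\begin{proof}
By Lemma~\ref{lem:size} we have $\Delta_m>1$, so we can take $\rho,G_0,G_1$ as in the previous proof. Let $M_0\ne M_1$ be the values of the target on $\sF_0$ and $\sF_1$. Then $\sR_P(M_0)-\sR_P(M_1)$ would be negative on $\sF_0$ and positive on $\sF_1$. But it has the same average over the two finite lists of Theorem~\ref{thm:lower}(i), and this equality is preserved under pointwise limits.
\end{proof}

\section{Conclusions and future work}
We determined the optimal distortion with which a convex loss on $m$-tuples learns the gradient outer product metric. It is finite exactly when $m\ge4$, and for fixed $\kappa$ a distortion of $1+\ve$ requires arity $(1+o(1))\ln(1/\ve)/\ln(1/\beta)$ as $\ve\to0$. This supports the use of a plug-in estimator in~\cite{kcb} when $G$ itself is wanted. When a constant-factor approximation is enough, one quadratic loss on quadruplets will do.

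Some questions remain. In Theorem~\ref{thm:lower}(ii) the bad pair of models depends on the loss, so randomized losses with auxiliary parameters might do better on each fixed model. The topological step gives no explicit bound on $L$, and it would be useful to know how many parameters are needed to beat $\Delta_m$ at a given smoothness. Finally, our lower bounds use noise whose law depends on the instance. The answer may be different for noiseless labels or for additive noise of known law.

\appendix

\section{Proofs from Section~\ref{sec:upper}}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $1\le p^3r(p)\le\Delta_m$, we have $G\preceq H\preceq\Delta_mG$. Since $G\preceq I$, we also have $H\in\sW$. The risk equals $\|M-\E A\|_F^2$ plus a constant, so $M_h$ is the projection of $\E A$ onto $\sW$. Likewise $\widehat M$ is the projection of $\bar A$. Projection does not increase the distance to $H$, so it suffices to bound the bias and the variance of $\bar A$. Hidden constants below depend only on $d,m,a,b,L$.

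For a cube $Q$ with center $x_Q$, let $p_Q=P(X\in Q)/\nu_h$ and
\[
g_Q=\E[g_{12}\mid X_1,X_2\in Q]=\frac{12}{h^2}\,\mathrm{Cov}\big(X,f(X)\mid X\in Q\big)~.
\]
The conditional density of $X$ relative to the uniform distribution on $Q$ is $1+O(h)$. Hence the conditional covariance matrix of $X$ is $\frac{h^2}{12}I+O(h^3)$. On $Q$ we also have $f(x)=f(x_Q)+\nabla f(x_Q)\tp(x-x_Q)+O(h^2)$. Therefore $g_Q=\nabla f(x_Q)+O(h)$. Given that $X_1,\dots,X_k\in Q$, the vectors $g_{12}$ and $g_{34}$ are independent with mean $g_Q$. Thus
\[
\E A=\sum_Q\sum_{k=4}^mr_{k-4}\,\nu_h^{1-k}(\nu_hp_Q)^k\,g_Qg_Q\tp
=\sum_Q\nu_h\,p_Q^4\,r(p_Q)\,g_Qg_Q\tp=H+O(h)~.
\]
The last step uses $p=p_Q+O(h)$ and $\nabla f=g_Q+O(h)$ on $Q$, and the fact that the cubes cover $\sX$ up to a set of measure $O(h)$.

For the variance, let $A_k$ be the $k$-th term of~\eqref{eq:kernel}. It depends on $k$ examples, and $\|A_k\|_F=O(h^{-2}\nu_h^{1-k})\,\mathbb I_k$. Evaluations of $A_k$ on disjoint tuples are independent. If two $k$-tuples share exactly $j\ge1$ indices, the inner product of the two evaluations vanishes unless all $2k-j$ instances lie in one cube. This event has probability at most $(b\nu_h)^{2k-j-1}$, so the expected inner product is $O(h^{-4}\nu_h^{1-j})$. The fraction of pairs of tuples sharing $j$ indices is $O(n^{-j})$. Hence
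\[
\E\big\|\bar A-\E A\big\|_F^2=O\Big(\frac1{nh^4}\sum_{j=1}^m(n\nu_h)^{1-j}\Big)~.
\]
Our choice of $h$ gives $nh^d\ge1$ and $nh^6\ge1$, so the right-hand side is $O(h^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
For $m=4$ the polynomial $r$ is constant, which gives $\Delta_4=\kappa^3$. For general $m\ge4$, rescaling $r$ shows that
\[
\frac{\Delta_m-1}{\Delta_m+1}=\min_{\deg r\le m-4}\ \max_{s\in[a,b]}\big|1-s^3r(s)\big|~.
\]
The right-hand side lies between $a^3E_{m-4}$ and $b^3E_{m-4}$, where $E_k$ is the error of best uniform approximation of $s^{-3}$ on $[a,b]$ by polynomials of degree at most $k$. Substitute $s=s_0|1-\beta e^{it}|^2$ with $s_0=(\sqrt a+\sqrt b)^2/4$. Then $s$ ranges over $[a,b]$, and polynomials of degree $k$ in $s$ are the even trigonometric polynomials of degree $k$ in $t$. By the binomial series, the $j$-th Fourier coefficient of $s^{-3}$ is, for $j\ge0$,
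\[
\gamma_j=s_0^{-3}\beta^j\sum_{l\ge0}\binom{j+l+2}2\binom{l+2}2\beta^{2l}=s_0^{-3}\,\Theta\big((j+1)^2\beta^j\big)~.
\]
The claim follows from $\gamma_{k+1}\le E_k\le2\sum_{j>k}\gamma_j$ and $2\le\Delta_m+1\le\kappa^3+1$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
The functions $\varphi$ and $f_\theta$ are radial, so the integral is a multiple of the identity. Taking traces, $\sE_\omega(\theta)=\frac1d\int(s+u\varphi)\|\nabla f_\theta\|^2\diff\xi$. As $\omega\to\infty$,
\[
\nabla f_\theta(\xi)=\chi(\xi)\,\frac{sv-uc}{(s+u\varphi(\xi))^2}\,2\omega\cos(\omega\|\xi\|^2)\,\xi+O(1)~.
\]
Therefore
\[
\frac{\sE_\omega(\theta)}{\omega^2}=\frac4d\,(sv-uc)^2\int\chi(\xi)^2\|\xi\|^2\,\frac{\cos^2(\omega\|\xi\|^2)}{\big(s+u\sin(\omega\|\xi\|^2)\big)^3}\diff\xi+O(1/\omega)~.
\]
By the Riemann--Lebesgue lemma in the variable $\|\xi\|^2$, the periodic factor can be replaced in the limit by its mean. This proves the claim with $c_\chi=\frac2d\int\chi^2\|\xi\|^2\diff\xi$.
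\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Suppose $\Phi$ exists, and let $W=sv-uc$. Then $|\Phi|\le CW^2$ on $\Omega$ for some $C$. Substituting $v=(W+uc)/s$, we can write
\[
s^m\Phi=\Phi_0+\Phi_1W+\Phi_2W^2
\]
where $\Phi_0,\Phi_1$ are polynomials in $(s,u,c)$ and $\Phi_2$ is a polynomial in $(s,u,c,v)$. Near the interior point $(1,0,0,0)$ of $\Omega$, the functions $(s,u,c,W)$ form a coordinate system. Letting $W\to0$ shows that $\Phi_0$ and $\Phi_1$ vanish on an open set, and hence identically. Since $W$ and $s$ are coprime, $\Phi=W^2\Psi$ for some polynomial $\Psi$.

If $m\le3$, comparing degrees gives $\Phi=0$, which contradicts $\Phi\ge\sE$. If $m\ge4$, then $r(s)=\Psi(s,0,0,1)$ has degree at most $m-4$. At $\theta=(s,0,0,1)$ with $s\in[a,b]$ we have $\sE=1/s$ and $\Phi=s^2r(s)$. Hence $1\le s^3r(s)\le\rho$ on $[a,b]$, which contradicts $\rho<\Delta_m$.
\end{proof}

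\begin{proof}[Proof of Lemma~\ref{lem:group}]
A \emph{system of level $k$} consists of a finite set $J$, a $2$-group $\Gamma$ of permutations of $J$, and two lists $\alpha_1,\dots,\alpha_K$ and $\alpha'_1,\dots,\alpha'_K$ of arrangements in $\Omega^J$, such that:
\begin{enumerate}
\item[(a)] $\sum_i\Phi(\alpha_i)=\sum_i\Phi(\alpha'_i)$ for every $\Gamma$-invariant polynomial $\Phi$ of degree at most $m$;
\item[(b)] every $\Gamma$-invariant polynomial of degree at most $k$ takes a single value on all $2K$ arrangements;
\item[(c)] $\sum_i\sE(\alpha'_i)>\rho\sum_i\sE(\alpha_i)$.
\end{enumerate}
We construct systems of levels $0,1,\dots,m$ in turn.

\emph{Level $0$.}
For a finite set $T$ of rational points of $\Omega$, consider the polynomials of degree at most $m$ that satisfy $\sE\le\Phi\le\rho\,\sE$ on $T$. They form a closed set, which is bounded as soon as the values on $T$ determine $\Phi$. Rational points are dense in $\Omega$ and $\sE$ is continuous. By Lemma~\ref{lem:sandwich}, these sets therefore have empty intersection, and by compactness one of them is empty. For that $T$, Farkas' lemma gives weights $n_\theta,n'_\theta\ge0$ with
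\[
\sum_{\theta\in T}n_\theta\Phi(\theta)=\sum_{\theta\in T}n'_\theta\Phi(\theta)\quad\text{whenever }\deg\Phi\le m~,\qquad
\sum_{\theta\in T}n'_\theta\,\sE(\theta)>\rho\sum_{\theta\in T}n_\theta\,\sE(\theta)~.
\]
The equalities and sign constraints define a rational polyhedral cone, and the inequality is strict. So the weights can be taken rational, and then integer. Use them as multiplicities in two lists of patterns. The choice $\Phi=1$ shows that the lists have equal length. With $J$ a singleton and $\Gamma$ trivial, this is a system of level $0$.

\emph{From level $k<m$ to level $k+1$.}
We first make $K$ a power of two. Repeat both lists $t$ times, and append to both the same number, less than $K$, of copies of $\alpha_1$. The new length can be made a power of two with $t$ arbitrarily large. Properties (a) and (b) are preserved, and so is (c) when $t$ is large.

Now let $J^+=J\times\{1,\dots,K\}$, viewed as $K$ blocks. Let $\Gamma^+=\Gamma^K\rtimes\mathbb Z_K$ act by $\Gamma$ separately within each block and by cyclic shifts of the blocks. Its order $K|\Gamma|^K$ is a power of two. The new lists consist of the concatenations
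\[
(\alpha_{\pi(1)},\dots,\alpha_{\pi(K)})\qquad\text{and}\qquad(\alpha'_{\pi(1)},\dots,\alpha'_{\pi(K)})
\]
for all $K!$ permutations $\pi$. Each entry of a new list has energy equal to the total energy of the corresponding old list. So (c) holds, and in fact it holds entry by entry.

To check (a) and (b), expand a $\Gamma^+$-invariant polynomial of degree at most $l$ into monomials. Average first over $\Gamma^K$ and then over the shifts. This expresses it as a linear combination of shift averages of products
\[
\Pi(\vartheta_1,\dots,\vartheta_K)=\Phi_1(\vartheta_1)\cdots\Phi_K(\vartheta_K)
\]
where the $\Phi_j$ are $\Gamma$-invariant and their degrees sum to at most $l$. Each new list is closed under the shifts.

For (a), take $l=m$. By inclusion--exclusion over coincidences of indices, $\sum_\pi\prod_j\Phi_j(\alpha_{\pi(j)})$ is a universal polynomial in the sums
\[
\sum_{i=1}^K\ \prod_{j\in S}\Phi_j(\alpha_i)\qquad\text{for nonempty } S\subseteq\{1,\dots,K\}~.
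\]
Each $\prod_{j\in S}\Phi_j$ is $\Gamma$-invariant of degree at most $m$. By the old property (a), these sums are unchanged when the $\alpha_i$ are replaced by the $\alpha'_i$. This proves the new property (a).

For (b), take $l=k+1$. If every factor of $\Pi$ has degree at most $k$, then $\Pi$ takes a single value on both new lists by the old property (b). Otherwise one factor $\Phi_j$ has degree $k+1$ and all the others are constants. Up to a constant factor, the shift average of $\Pi$ then equals $\frac1K\sum_i\Phi_j(\alpha_i)$ on the first list and $\frac1K\sum_i\Phi_j(\alpha'_i)$ on the second. These values agree by the old property (a), because $k+1\le m$.

After $m\ge1$ steps we have a system of level $m$ in which (c) holds entry by entry. Any entry $\alpha$ of its first list and any entry $\alpha'$ of its second list satisfy the lemma.
\end{proof}

\end{document}
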